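# ON THE SPEED OF THE MONOTONE MG METHOD (MMG): ZEROS OF THE DEFECT AND A TWO-GRID CUTOFF

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

In this paper we ask how many cycles the monotone multigrid method (MMG) of Zou [1] needs. The method multiplies the coarse-grid correction of Brandt's FAS [2] by a parameter $d_k$, chosen so that the defect keeps its sign. Every iterate is then a pointwise bound for the solution. Convergence is proved in [1], and the experiments there are fast, but no rate is given. We show that the zeros of the initial defect are decisive.

Our main results concern the five-point Poisson equation on the unit square, with two grids, bilinear interpolation, and $\nu$ lexicographic SUR (successive underrelaxation) sweeps per cycle with factor $\omega\in(0,1)$. The initial defect is, up to $O(h^2)$, a function $f\ge0$ with a smooth odd periodic extension. The discrete defect may be strictly positive, as [1] requires.

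(a) Suppose $f$ vanishes on an open set, and let $\delta$ be the greatest distance from a point of the square to its support. Under a nondegeneracy condition, the method has a *cutoff* at
$$K_*=\frac{(2-\omega)\,\delta^2}{4\omega\nu}\cdot\frac{h^{-2}}{\log(1/h)}$$
cycles. After $(1-\eta)K_*$ cycles the relative error still tends to $1$ as $h\to0$, however the $d_k$ are chosen. After $(1+\eta)K_*$ cycles with the rule of [1], it is smaller than every power of $h$ (Theorem 1). For a fixed error reduction, the exact coarse solve therefore gains only a logarithm over relaxation alone.

(b) Suppose $f$ has isolated interior zeros of order $q$. Under a similar nondegeneracy condition, the number of cycles is $h^{-2q/(q+2)}$ up to logarithmic factors (Theorem 2). A single quadratic zero already costs about $1/h$ cycles.

(c) If $f\ge c\sin\pi x_1\sin\pi x_2$, a power of $\log(1/h)$ cycles suffices when $d_k$ is suitably capped (Theorem 3).

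For any number of grids, and also for mildly nonlinear equations, we prove a weaker lower bound. If the defect is extremely small on a strip along the left side, the iterates hardly move on part of that strip for $c/h$ cycles (Theorem 4).

We know of no earlier estimate of the number of MMG cycles. Voller [3] gave a variant with componentwise parameters, which we do not treat. The monotone methods of Kornhuber [4] decrease an energy, and the method of [5] keeps the iterate positive; neither constrains the sign of the defect. For unconstrained multigrid, maximum norm estimates with logarithmic factors are due to Reusken [6] and were recently sharpened in [7]. We need such estimates in a weighted norm and for every $\omega<1$, and we prove them in §2.

## §1. Problem and Algorithm

Let $\Omega=(0,1)^2$, let $n$ be even, and put $h=1/n$, $\Lambda=\log n$. The fine grid $\Omega_1$ consists of the points $x=(ih,jh)\in\Omega$. The coarse grid $\Omega_0$ consists of those with $i,j$ even. Grid functions vanish on $\partial\Omega$.

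Let $A_1,A_2$ be the differences $(-1,2,-1)$ in the two directions, and $A=A_1+A_2$. Let $B=B_1+B_2$ be the corresponding matrices on $\Omega_0$. The prolongator $P$ is bilinear interpolation. The restrictor is $R=P^T$, that is, consistently scaled full weighting; another scaling would only rescale $d_k$. Write $A=4I-L-L^T$, where $L$ adds the values at the left and lower neighbours, and set
$$M=\tfrac4\omega I-L,\qquad N=M-A=(\tfrac4\omega-4)I+L^T,\qquad 0<\omega<1 .$$

On both grids we use the norm
$$\|v\|=\max|v|/\varphi,\qquad \varphi(x)=\sin\pi x_1\sin\pi x_2,$$
and its operator norm. The unweighted $\ell^p$ norms are $|\cdot|_p$, and $(\cdot,\cdot)$ is the Euclidean product.

Let $\mathcal S$ be the class of $C^\infty$ functions on $\mathbb R^2$ that are odd and 2-periodic in each variable. It contains the extensions of all functions in $C_0^\infty(\Omega)$. Integration from the nearest corner gives
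$$|g|\le\varphi\,\sup|\partial_1\partial_2g|\quad\text{in }\Omega,\qquad g\in\mathcal S. \tag{1}$$

Fix $f\in\mathcal S$ with $f\ge0$ in $\Omega$ and $f\not\equiv0$. Let $U\in\mathcal S$ solve $-\Delta U=f$, so that $U>0$ in $\Omega$. We consider
$$Au_h=h^2f_h,\qquad f_h\ge0,\qquad \|f_h-f\|\le Ch^2. \tag{2}$$
For example, $f_h=f+h^2\varphi$ is strictly positive. The defect of a vector $u$ is $r(u)=f_h-h^{-2}Au$. By linearity only the initial defect matters, so we start from $u^0=0$.

**Algorithm 1** (two-grid MMG [1]). Let $\nu_1,\nu_2\ge0$ and $\nu=\nu_1+\nu_2\ge1$.

*Step 1.* Apply $\nu_1$ SUR sweeps $u\mapsto u+h^2M^{-1}r(u)$ to $u^k$. Call the result $\tilde u^k$, and put $r_k=r(\tilde u^k)$.

*Step 2.* Add $d_kh^2PB^{-1}Rr_k$, where $0\le d_k\le d_k^*$ and
$$d_k^*=\sup\{d\ge0:\ r_k-dWr_k\ge0\},\qquad W=APB^{-1}R .$$

*Step 3.* Apply $\nu_2$ sweeps to obtain $u^{k+1}$.

All defects and increments are nonnegative, so $u^k\le\tilde u^k\le u^{k+1}\le u_h$. Hence the relative error
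$$\varepsilon_k=|u_h-u^k|_\infty/|u_h|_\infty$$
is nonincreasing. Our lower bounds for $\varepsilon_k$ hold for every choice in Step 2. For the upper bounds we assume
$$d_k\ge\min\{d_k^*/2,\ \Lambda^{-10}\}. \tag{3}$$

**Remark 1.** For a linear problem, the rule of [1, Remark 5] is $d_k=\min\{d_k^*,\bar d\}$ with a constant $\bar d>0$. It satisfies (3) for large $n$. The factor $1/2$ in (3) leaves room for strict inequalities in Step 2.

Below, $n$ is sufficiently large. The positive constants $c,C$ may depend on the fixed data, but not on $n$, $k$ or the choice of the $d_k$.

## §2. Estimates for Smoothing and Coarse-Grid Correction

One sweep multiplies the error by $S$ and the defect by $T$, where
$$S=M^{-1}N=I-M^{-1}A,\qquad T=NM^{-1}=MSM^{-1}=ASA^{-1}.$$
The matrices $M^{-1},N,S,T,A^{-1}$ are nonnegative. We have $A_i\varphi=\lambda\varphi$ with $4h^2\le\lambda\le\pi^2h^2$. Thus $L\varphi\le4\varphi$, $M\varphi\ge(4/\omega-4)\varphi$ and $S\varphi\le\varphi$. It follows that
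$$\|S\|\le1,\qquad \|M\|+\|M^{-1}\|+\|T^m\|+|S^m|_2\le C,\qquad\|A^{-1}\|\le n^2. \tag{4}$$
For the bound on $|S^m|_2$, note that $S^T$ is the matrix $T$ of the reversed ordering. Hence $(S^T)^m\varphi\le C\varphi$, and Schur's test applies. Also $\|P\|\le1$, by concavity of the sine.

We use the theorem of Crouzeix and Palencia [8]: if $Z$ is a Hilbert space operator and $Q$ a polynomial, the norm of $Q(Z)$ is at most $1+\sqrt2$ times the supremum of $|Q|$ on the numerical range of $Z$. The next lemma is in the spirit of Blunck's interpolation of analyticity estimates [9]. Its last step is an argument of Ehlich and Zeller [10].

**Lemma 1.** *For $Z=S$ and for $Z=I-A_i/4$,*
$$\|Z^m(I-Z)\|\le C\Lambda^2/(m+1),\qquad m\ge0 .$$

*Proof.* We first show that the numerical range of $Z$ for the product $(A\cdot,\cdot)$ lies in a fixed region
$$|1-z|\le C_0(1-|z|). \tag{5}$$
For $I-A_i/4$ it lies in $[0,1]$. For $S$, take a complex $v$ with $(Av,v)=1$, and put $y=M^{-1}Av$ and $\zeta=(Ay,v)=(y,My)$. The corresponding point of the range is $z=1-\zeta$. We have
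$$2\operatorname{Re}\zeta=(Ay,y)+(\tfrac8\omega-4)|y|_2^2,\qquad|\zeta|^2\le(Ay,y),\qquad|\zeta|\le C|y|_2^2 .$$
Therefore $1-|z|^2=2\operatorname{Re}\zeta-|\zeta|^2\ge c|\zeta|$, which gives (5).

Next, $4h^2\|v\|\le|v|_2\le n\|v\|$, and the spectrum of $A$ lies in $[8h^2,8]$. So the norm $\|\cdot\|$ of a matrix is at most $n^4/4$ times its energy norm.

Let $p=\lceil4\Lambda\rceil$ and $t_*=\lfloor m/(eC_0)\rfloor$. If $t_*<2p^2$, the lemma follows from $\|Z\|\le1$. Otherwise fix a real $v$ with $\|v\|\le1$ and a grid point $x$, and put
$$F(t)=(Z^{m+t}v)(x)/\varphi(x),\qquad t=0,1,\dots.$$
Then $|F|\le1$. By (5) and [8], the $p$-th differences of $F$ are bounded by
$$n^4C_0^p\max_{0\le s\le1}s^m(1-s)^p\le n^4\Big(\frac{C_0p}{em}\Big)^p .$$
Let $Q$ be the polynomial of degree less than $p$ that interpolates $F$ at $0,\dots,p-1$. For integers $0\le t\le t_*$, Newton's formula with remainder gives
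$$|F(t)-Q(t)|\le\binom tp n^4\Big(\frac{C_0p}{em}\Big)^p\le n^4\Big(\frac{C_0t}m\Big)^p\le1 .$$
So $|Q|\le2$ at these integers. Let $H=\max_{[0,t_*]}|Q|$. Markov's inequality gives $|Q'|\le2p^2H/t_*$. Hence $H\le2+p^2H/t_*$, and $H\le4$. Finally,
$$|F(1)-F(0)|=|Q(1)-Q(0)|\le8p^2/t_* .\qquad\square$$

**Lemma 2.** *The matrix $E=A^{-1}-PB^{-1}R$ satisfies $\|E\|\le C\Lambda^6$ and $|E|_2\le C$. Moreover,*
$$\|W\|\le C\Lambda^6,\qquad\|T^mAE\|\le C\Lambda^8/(m+1). \tag{6}$$

*Proof.* With $Z=I-A_1/4$ we have $e^{-tA_1}=e^{-4t}\sum_m(4t)^mZ^m/m!$. Lemma 1 therefore gives $\|A_1e^{-tA_1}\|\le C\Lambda^2/(1+t)$. Since $\|e^{-tA_2}\|=e^{-\lambda t}$,
$$\|A_1A^{-1}\|=\Big\|\int_0^\infty A_1e^{-tA_1}e^{-tA_2}\,dt\Big\|\le C\Lambda^3 .$$
The same bound holds for $A_2A^{-1}$ and $B_iB^{-1}$. The Euclidean norms of these four matrices are at most $1$.

Let $J$ be injection onto $\Omega_0$. Then $R=J(2I-\frac12A_1)(2I-\frac12A_2)$ and $J(4I-A_i)A_i=B_iJ$. Hence
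$$RA=\tfrac12B_1J(2I-\tfrac12A_2)+\tfrac12B_2J(2I-\tfrac12A_1). \tag{7}$$
Let $O_i$ be multiplication by the indicator of the points whose $i$-th index is odd. Then $PJ=(I-\frac12O_1A_1)(I-\frac12O_2A_2)$, and (7) gives
$$EA=\tfrac12O_1A_1+\tfrac12(I-\tfrac12O_1A_1)O_2A_2+\tfrac14PB^{-1}(B_1JA_2+B_2JA_1).$$
Multiplying on the right by $A^{-1}$ proves both bounds for $E$. The bounds (6) follow from $W=I-AE$, $T^mA=MS^m(I-S)$ and Lemma 1. $\square$

We next compare relaxation with heat flow, using the slanted time variable of Garabedian [11]. Put
$$D=\frac{\omega}{2(2-\omega)},\qquad s_m(x)=Dh^2\Big(m+\frac{i+j}2\Big),$$
so that
$$Dh^2(m+1)\le s_m\le Dh^2(m+n). \tag{8}$$
For $g\in\mathcal S$ let $G(t,\cdot)=e^{t\Delta}g$. This is both the Gaussian convolution on $\mathbb R^2$ and the Dirichlet heat flow in $\Omega$. Write $G_m(x)=G(s_m(x),x)$. By (1),
$$|G(t,\cdot)-g|\le Ct\varphi,\qquad|G(t,\cdot)-g-t\Delta g|\le Ct^2\varphi. \tag{9}$$

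**Lemma 3.** *Let $g\in\mathcal S$ be nonnegative in $\Omega$, let $\xi\ge h^2$, and let $m\le\nu n^2$.*

(i) *If $f\le C(G_0+\xi\varphi)$ on $\Omega_1$, then $T^mf_h\le C'(G_m+\xi\varphi)$.*

(ii) *If $G_0\le C(f+\xi\varphi)$ on $\Omega_1$ and $m\ge1$, then $T^mf_h\ge cG_{m-1}-C'\xi\varphi$.*

*Proof.* Let $\kappa=Dh^2/2$. Direct substitution gives $(MG_{m+1}-NG_m)(x)=\Phi(s_m(x)+\kappa,x)$, where
$$\Phi(t,x)=\tfrac4\omega G(t+\kappa,x)-(\tfrac4\omega-4)G(t-\kappa,x)-\sum_{x'}G(t,x')$$
and $x'$ runs over the four points $x\pm(h,0)$, $x\pm(0,h)$. Since $(8/\omega-4)\kappa=h^2$, Taylor's formula gives $\Phi=O(h^4)$, and likewise $\partial_1\partial_2\Phi=O(h^4)$, uniformly in $t\ge\kappa$. As $\Phi(t,\cdot)\in\mathcal S$, (1) gives $|\Phi|\le Ch^4\varphi$. By (4),
$$\|S^mG_0-G_m\|\le Cmh^4\le Ch^2. \tag{10}$$

Put $\sigma_m=S^mM^{-1}f_h\ge0$. Since $T^mf_h=M\sigma_m=N\sigma_{m-1}$,
$$T^mf_h\le\tfrac4\omega\sigma_m\quad(m\ge0),\qquad T^mf_h\ge(\tfrac4\omega-4)\sigma_{m-1}\quad(m\ge1). \tag{11}$$
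We claim that
$$\tfrac\omega4f_h\le\sigma_0\le C(f+h^2\varphi). \tag{12}$$
The first inequality holds because $M^{-1}\ge\frac\omega4I$.

For the second, observe that $\hat f=f/\varphi$ extends to a smooth, periodic, nonnegative function on $\mathbb R^2$. Hence $|\nabla\hat f|^2\le C\hat f$. Fix $1<\gamma<1/\omega$. If $C_1\ge1$ is large enough, then for neighbouring points
$$\hat f(x')+C_1h^2\le\gamma\,(\hat f(x)+C_1h^2).$$
So $F=f+C_1h^2\varphi$ satisfies $LF\le4\gamma F$. This gives $MF\ge cF$, hence $M^{-1}F\le CF$, and (12) follows.

To obtain (i) and (ii), combine the hypothesis with (2) and (12), apply $S^m\ge0$, and use (10) and (11). $\square$

## §3. Size of the Parameter $d_k$

We compare $r_k$ with the defect produced by relaxation alone. Put
$$y_k=T^{\nu_1+\nu k}f_h,\qquad\mu_k=\min_{\Omega_1}y_k/\varphi .$$
As long as the parameters are less than $1$, define
$$\theta_k=\prod_{j<k}(1-d_j),\qquad\rho_k=r_k/\theta_k,\qquad\tau_j=d_j/(1-d_j).$$
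Since $I-dW=(1-d)I+dAE$, we have $\rho_{k+1}=T^\nu(\rho_k+\tau_kAE\rho_k)$. Therefore $\rho_k=y_k+z_k$, where
$$z_k=\sum_{j<k}\tau_jT^{\nu(k-j)}AE\rho_j=A\sum_{j<k}\tau_jS^{\nu(k-j)}E\rho_j. \tag{13}$$

**Lemma 4.** *Let $K\le n^2$, and suppose $d_j\le\Lambda^{-10}$ for $j<K$. Then*
$$\|\rho_k\|\le C,\qquad\|A^{-1}\rho_k-n^2U\|\le C(k+1)\qquad(k\le K), \tag{14}$$
$$\varepsilon_K\ge1-\sum_{k<K}d_k-C(K+1)h^2. \tag{15}$$
*If (3) also holds, then*
$$\varepsilon_{K+1}\le C\exp\Big(-c\Lambda^{-10}\sum_{k<K}\mu_k\Big). \tag{16}$$

*Proof.* By (6) and (13),
$$\|z_k\|\le C\Lambda^8\sum_{j<k}\frac{d_j\|\rho_j\|}{k-j}\le\frac C\Lambda\max_{j<k}\|\rho_j\|. \tag{17}$$
Since $\|y_k\|\le C$, induction gives $\|\rho_k\|\le C$.

The second form of (13) now gives $\|A^{-1}z_k\|\le Ck$. With $m=\nu_1+\nu k$ we have
$$A^{-1}y_k=A^{-1}f_h-\sum_{l<m}\sigma_l,\qquad\|\sigma_l\|\le C .$$
Taylor's formula, (1) and (2) give $\|f_h-n^2AU\|\le Ch^2$, so $\|A^{-1}f_h-n^2U\|\le C$. This proves (14).

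Consequently $u_h=U+O(h^2)$ and
$$u_h-\tilde u^K=\theta_K\big(U+O((K+1)h^2)\big).$$
Since $u^K\le\tilde u^K\le u^{K+1}\le u_h$, we obtain (15) and $\varepsilon_{K+1}\le C\theta_K$.

Finally, $\rho_k\ge(\mu_k-\|z_k\|)\varphi$ and $W\rho_k\le C\Lambda^6\varphi$. Hence $d_k^*\ge c\Lambda^{-6}(\mu_k-\|z_k\|)$. As $\mu_k\le C$, condition (3) implies
$$\mu_k\le\|z_k\|+C\Lambda^{10}d_k .$$
Summing the first inequality in (17) gives $\sum_{k<K}\|z_k\|\le C\Lambda^9\sum_{k<K}d_k$. Thus $\sum_{k<K}\mu_k\le C\Lambda^{10}\sum_{k<K}d_k$. Since $\theta_K\le\exp(-\sum_{k<K}d_k)$, (16) follows. $\square$

The next lemma contains the obstruction. Where the defect is small, the coarse correction is almost harmonic, so its two second differences nearly cancel. At the midpoint of a coarse edge, interpolation annihilates one of them and leaves the other.

**Lemma 5.** *Let $x^*\in\Omega$ satisfy $f(x^*)=0$ and $\partial_1^2U(x^*)\ne0$. There is $\alpha_0>0$ with the following property. Suppose $K$, $\ell\le\alpha_0n$ and $a$ depend on $n$ so that*
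$$K+\Lambda^6=o(\ell^2),\qquad K\min\{\Lambda^6,n/\ell\}=O(\ell^2),\qquad a=o(\Lambda^{-10}). \tag{18}$$
*If $y_k\le a$ on the disc $|x-x^*|\le\ell h$ for all $k<K$, then every choice in Step 2 satisfies $d_k\le Ca$ for $k<K$.*

*Proof.* Since $\Delta U(x^*)=0$, one of $\partial_1^2U(x^*)$, $\partial_2^2U(x^*)$ is negative. The two cases are symmetric, so assume it is the first. Choose $\alpha_0$ so that the disc of radius $2\alpha_0$ about $x^*$ lies in $\Omega$ and $-\partial_1^2U\ge c$ on it.

Fix a nonzero smooth function $\chi_0\ge0$ supported in the unit disc, and put $\chi(x)=\chi_0((x-x^*)/(\ell h))$. Let $\psi$ equal $\chi$ at the points with $i$ even and $j$ odd, and $0$ elsewhere. On $\Omega_0$, let $\bar\chi$ be the mean of $\chi$ over the two vertical fine-grid neighbours. By (7), $RA\psi=\frac12B_1\bar\chi$. Moreover,
$$|\bar\chi|_1\ge c\ell^2,\qquad|\chi|_1\le C\ell^2,\qquad|B_1\bar\chi|_1+|A\chi|_1\le C,\qquad|A\chi|_2\le C/\ell .$$

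We argue by induction. Let $k<K$ and suppose $d_j\le\Lambda^{-10}$ for $j<k$. Put
$$v=B^{-1}R\rho_k=J(A^{-1}\rho_k-E\rho_k).$$
By (14) and Lemma 2, $|v-n^2U|_\infty\le C(K+\Lambda^6)$. Also $B_1(n^2U)\ge c$ on the support of $\bar\chi$. Hence
$$(\psi,W\rho_k)=\tfrac12(B_1\bar\chi,v)\ge c\ell^2-C(K+\Lambda^6)\ge c'\ell^2 .$$
Step 2 requires $d_kW\rho_k\le\rho_k$. Testing with $\psi$ and using $\rho_k\ge0$, we get
$$c'\ell^2d_k\le(\chi,\rho_k)\le C\ell^2a+(\chi,z_k).$$

By (13),
$$(\chi,z_k)=\sum_{j<k}\tau_j\,(A\chi,S^{\nu(k-j)}E\rho_j).$$
Each inner product is at most $C\Lambda^6$ by the maximum norm bounds. It is also at most $Cn/\ell$ by the Euclidean bounds, because $|\rho_j|_2\le Cn$. Therefore
$$d_k\le Ca+C\ell^{-2}\min\{\Lambda^6,n/\ell\}\sum_{j<k}d_j .$$
The same inequality holds for all earlier indices. Gronwall's inequality and (18) give $d_k\le C'a$, with $C'$ independent of $k$. Since $C'a\le\Lambda^{-10}$ for large $n$, the induction continues. $\square$

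## §4. Convergence of Algorithm 1

First we consider a defect that vanishes on an open set. Let $\Sigma$ be the closure of $\{x\in\Omega:f(x)>0\}$, and put
$$\delta=\max_{x\in\bar\Omega}\operatorname{dist}(x,\Sigma),\qquad K_*=\frac{\delta^2n^2}{8D\nu\Lambda}=\frac{(2-\omega)\delta^2}{4\omega\nu}\cdot\frac{n^2}{\log n}.$$

**Theorem 1.** *Consider Algorithm 1 for problem (2). Suppose that $\delta>0$, and that some point of $\bar\Omega$ at distance $\delta$ from $\Sigma$ is a limit of points of $\Omega$ where $\partial_1^2U\ne0$. Fix $\eta\in(0,1)$. Then for large $n$:*

(i) *For every choice of the parameters, $\varepsilon_k\ge1-C/\log n$ when $k\le(1-\eta)K_*$.*

(ii) *Under (3), $\varepsilon_k\le\exp(-n^c)$ when $k\ge(1+\eta)K_*$.*

**Remark 2.** The hypotheses on $\delta$ and $U$ hold whenever $\Sigma\subset\Omega$ and $\Omega\setminus\Sigma$ is connected. Indeed, $U$ is analytic in $\Omega\setminus\Sigma$. If $\partial_1^2U$ vanished on an open part of this set, it would vanish on all of it. Then $U$ would be linear, hence zero, on the horizontal segments near the lower side, contrary to $U>0$.

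*Proof of Theorem 1.* Let $\alpha>0$ be small, depending on $\eta$ and $\delta$. Choose $x^*\in\Omega$ with $\operatorname{dist}(x^*,\Sigma)\ge\delta-\alpha$ and $\partial_1^2U(x^*)\ne0$. Put $\ell=\min\{\alpha,\alpha_0\}\,n$. The first two conditions in (18) hold for every $K\le2K_*$.

Take a smooth $\zeta$, even and 2-periodic in each variable, such that $0\le\zeta\le1$, $\zeta=1$ on $\Sigma$, and $\zeta=0$ at the points of $\Omega$ whose distance from $\Sigma$ is at least $\alpha$. Let $g=\varphi\zeta$. Then $G_0\ge0$, and by (9), $G_0\ge\varphi/2$ on $\Sigma$. So $f\le CG_0$.

The Dirichlet heat kernel is at most the Gaussian kernel. Therefore
$$G(t,x)\le\exp\Big(-\frac{(\delta-3\alpha)^2}{4t}\Big)\qquad\text{for }|x-x^*|\le\ell h .$$
Fix $\gamma\in(0,2]$. If $k<K\le\gamma K_*$ and $m=\nu_1+\nu k$, then (8) gives $s_m\le(\gamma+o(1))\delta^2/(8\Lambda)$. By Lemma 3(i), $y_k\le a$ on the disc, where
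$$a=Cn^{-2(1-3\alpha/\delta)^2/(\gamma+o(1))}+Ch^2. \tag{19}$$

For (i), take $\gamma=1-\eta$ and $K=\lfloor\gamma K_*\rfloor$. If $\alpha$ is small, (19) gives $a\le Ch^2$. By Lemma 5, $d_k\le Ch^2$ for $k<K$. Now (15) gives $\varepsilon_K\ge1-C/\Lambda$.

For (ii), take $\gamma=2$ and $K=\lfloor(1+\eta)K_*\rfloor-1$. If $\alpha$ is small, (19) gives $a\le Cn^{-1/2}$. By Lemma 5, the hypothesis of Lemma 4 holds. It remains to bound $\mu_k$ from below.

By compactness there are finitely many closed discs in $\{x\in\Omega:f>0\}$ such that, for every $x\in\bar\Omega$, one of them lies entirely within distance $\delta+\alpha$ of $x$. Take a new $g\in\mathcal S$ whose restriction to $\Omega$ is nonnegative, is at least $1$ on these discs, and has compact support in $\{f>0\}$. On that support $f\ge c$. Off it, (9) gives $G_0\le Ch^2\varphi$. So Lemma 3(ii) applies with $\xi=h^2$.

For $y$ in a fixed compact subset of $\Omega$ and small $t$, the Dirichlet heat kernel satisfies
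$$p_t(x,y)\ge c\,\varphi(x)\,e^{-|x-y|^2/(4t)},\qquad x\in\Omega. \tag{20}$$
It suffices to check this in one dimension, for $x\le1/2$ and $b\le y\le1-b$. With the Gaussian kernel $H_t$, the method of images gives
$$p_t(x,y)=\sum_{l\in\mathbb Z}\big[H_t(x-y-2l)-H_t(x+y+2l)\big].$$
The term $l=0$ equals $H_t(x-y)(1-e^{-xy/t})\ge cxH_t(x-y)$. For $l\ne0$ we have $|y+2l|-x\ge|x-y|+2b|l|$, so the $l$-th term has modulus at most
$$xH_t(x-y)\,|y+2l|\,t^{-1}e^{-b^2l^2/t}.$$
The sum of these bounds is $o(1)\,xH_t(x-y)$ as $t\to0$. This proves (20).

It follows that $G(t,\cdot)\ge c\varphi\exp(-(\delta+\alpha)^2/(4t))$ for small $t$. Let $(1+\eta/2)K_*\le k<K$ and $m=\nu_1+\nu k$. By (8),
$$(1+\eta/2)\,\delta^2/(8\Lambda)\le s_{m-1}\le C/\Lambda .$$
Lemma 3(ii) gives
$$\mu_k\ge cn^{-2(1+\alpha/\delta)^2/(1+\eta/2)}-Ch^2\ge n^{-2+2c_1}$$
for some $c_1>0$, provided $\alpha$ is small. Hence $\sum_{k<K}\mu_k\ge cn^{2c_1}/\Lambda$, and (16) gives $\varepsilon_{K+1}\le\exp(-n^{c_1})$. $\square$

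Next we consider isolated zeros.

**Theorem 2.** *Consider Algorithm 1 for problem (2). Let $\Gamma\subset\Omega$ be finite and nonempty, and let $q\ge2$ be an even integer. Suppose*
$$c\,\varphi\operatorname{dist}(\cdot,\Gamma)^q\le f\le C\varphi\operatorname{dist}(\cdot,\Gamma)^q\quad\text{in }\Omega,$$
*and $\partial_1^2U(x^*)\ne0$ for some $x^*\in\Gamma$. Put $K_q=n^{2q/(q+2)}$. Then for large $n$:*

(i) *For every choice of the parameters, $\varepsilon_k\ge1-C\Lambda^{-6}$ when $k\le K_q\Lambda^{-6}$.*

(ii) *Under (3), $\varepsilon_k\le\exp(-c\Lambda^2)$ when $k\ge K_q\Lambda^6$.*

*Proof.* Take $g=f$ and $\xi=1/K_q$. Note that
$$K_q\ge n,\qquad(h^2K_q)^{q/2}=\xi\ge\max\{h^{q/2},h^2\}.$$
The derivatives of $f$ of order less than $q$ vanish on $\Gamma$. Together with (1), this gives $|\Delta f|\le C\varphi\operatorname{dist}(\cdot,\Gamma)^{q-2}$. By (9) and Young's inequality,
$$|G_0-f|\le Ch\varphi\operatorname{dist}(\cdot,\Gamma)^{q-2}+Ch^2\varphi\le\tfrac12f+C\xi\varphi .$$
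So both parts of Lemma 3 apply.

For small $t$ and $x\in\Omega$ we have
$$ct^{q/2}\varphi(x)\le G(t,x)\le C(|x-x^*|^q+t^{q/2}). \tag{21}$$
The upper bound follows from $|f(y)|\le C|y-x^*|^q$ on $\mathbb R^2$. For the lower bound, first let $x$ lie in a small fixed neighbourhood of a point of $\Gamma$. The Gaussian gives mass at most $1/4$ to the disc of radius $\sqrt t$ about that point, so $G(t,x)\ge ct^{q/2}-Ce^{-c/t}$. Outside these neighbourhoods, (9) gives $G\ge f-Ct\varphi\ge c\varphi$.

Let $K=\lfloor K_q\Lambda^{-6}\rfloor$ in case (i), and $K=\lfloor K_q\Lambda^6\rfloor-1$ in case (ii). Put $\ell^2=K\Lambda^6$. Then $n/2\le\ell^2=o(n^2)$, and $s_m\le C\ell^2h^2$ for $m\le\nu K$. By Lemma 3(i) and (21), Lemma 5 applies with
$$a=C\big((\ell h)^q+\xi\big).$$

In case (i) we have $a\le C/K_q$, and (15) proves the assertion.

In case (ii) we have $a\le C\Lambda^{6q}/K_q$, so Lemma 4 applies. For $K/2\le k<K$, Lemma 3(ii) and (21) give
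$$\mu_k\ge c(h^2K)^{q/2}-C\xi\ge c\Lambda^6/K_q .$$
Hence $\sum_{k<K}\mu_k\ge c\Lambda^{12}$, and (16) completes the proof. $\square$

When $f/\varphi$ is bounded away from zero, no power of $1/h$ is needed.

**Theorem 3.** *Consider Algorithm 1 for problem (2), with $f\ge c\varphi$ in $\Omega$ and $d_k=\min\{d_k^*/2,\Lambda^{-10}\}$. Then for large $n$,*
$$\varepsilon_k\le C\exp(-c'k\Lambda^{-10}),\qquad k\le n^2 .$$

*Proof.* We have $f_h\ge c\varphi$, $\sigma_0\ge c\varphi$, and $S\varphi=\varphi-2\lambda M^{-1}\varphi\ge(1-Ch^2)\varphi$. By (11), $\mu_k\ge c$ for $k<n^2$. Now apply (16). $\square$

## §5. The Case of Any Number of Grids

In this section we consider
$$Au+h^2b(u)=F, \tag{22}$$
where $b$ is continuous, nondecreasing, and applied componentwise. The defect is now $r=F-Au-h^2b(u)$.

In the MMG started from below, the coarse iterates increase [1, §2]. So for any number of grids, and for both V- and W-cycles, the correction on the finest grid has the form $Pv$ with $v\ge0$. We allow any such $v$.

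**Theorem 4.** *Consider a sequence of vectors with nonnegative defects for (22). Suppose each is obtained from the preceding one either by a lexicographic SUR sweep or by adding a vector $Pv$ with $v\ge0$. If the initial defect is at most $\xi$ on the columns $i\le i_0$, then after $s$ operations*
$$0\le u-u^0\le(2n^2)^s\xi\qquad\text{on the columns }i\le i_0-s .$$

*Proof.* We show that the increment $w\ge0$ of one operation is at most $n^2\xi/4$ on the columns $i\le i_0$.

For a sweep, monotonicity of $b$ gives $4w\le r+Lw$. Taking the maximum over these columns gives $w\le\xi/2$.

For a correction $w=Pv$, nonnegativity of the new defect gives $Aw\le r$. On an odd column $A_1w=0$, so $A_2w\le\xi$ there. The one-dimensional maximum principle gives $w\le n^2\xi/8$ on that column. On an even column, $w$ is at most twice its value on the preceding odd column.

In both cases the new defect is at most $r+(L+L^T)w\le2n^2\xi$ on the columns $i\le i_0-1$. Repeating the argument and summing the increments proves the theorem. $\square$

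**Remark 3.** Apply this to (2), with $f=0$ for $0\le x_1\le\delta_0$ and with the strictly positive defect $f_h=f+(2n^2)^{-n}\varphi$. As long as $(\nu+1)k\le\delta_0n/2$, the iterate is $o(1)$ near $(\delta_0/4,1/2)$, where $U>0$. So $\varepsilon_k\ge c$ for a number of cycles proportional to $1/h$, whatever the restrictors, coarse solvers and parameters. We have not determined the exact order for more than two grids.

## §6. Two Concrete Problems

(A) Let $f\in C_0^\infty(\Omega)$ be positive exactly in the open disc of radius $1/4$ about the centre of $\Omega$, and zero elsewhere. By Remark 2, Theorem 1 applies with $\delta=\sqrt2/2-1/4$. Under (3), the number of two-grid cycles needed to reach any fixed relative error in $(0,1)$ is
$$(1+o(1))\,\frac{2-\omega}{4\omega\nu}\Big(\frac{\sqrt2}2-\frac14\Big)^2\frac{n^2}{\log n}.$$
The same formula holds for the relative error $h^2$.

(B) Let $f=\varphi\,(\cos^2\pi x_1+2\cos^2\pi x_2)$. Its only zero in $\Omega$ is the centre, and $q=2$. With $\varphi_{lm}=\sin l\pi x_1\sin m\pi x_2$ we have $f=\frac14(3\varphi_{11}+\varphi_{31}+2\varphi_{13})$. Hence
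$$-\partial_1^2U(\tfrac12,\tfrac12)=\tfrac14\big(\tfrac32-\tfrac9{10}-\tfrac2{10}\big)=\tfrac1{10}\ne0 .$$
By Theorem 2, under (3) the number of two-grid cycles needed to halve the error lies between $n\Lambda^{-6}$ and $n\Lambda^6+1$.

**Remark 4.** It is remarked in [1] that usually $d_k\ge1$. In problem (A), every admissible parameter is $O(h^2)$ during the first $(1-\eta)K_*$ cycles. This does not conflict with the experiments in [1, §5]. The monotone starting vectors constructed there have defects bounded away from zero, and $h\ge1/48$, whereas our results are asymptotic.

## References

[1] Zou Jun, A new fast solver—monotone MG method (MMG), *J. Comput. Math.*, **5** (1987), 325–335.

[2] A. Brandt, Multi-level adaptive solutions to boundary-value problems, *Math. Comp.*, **31** (1977), 333–390.

[3] R. L. Voller, A monotone including multigrid-method, *Computing*, **45** (1990), doi:10.1007/BF02238805.

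[4] R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, *Numer. Math.*, **69** (1994), 167–184.

[5] R. D. Haynes, S. MacLachlan, D. Wang, A positivity-preserving unigrid method for elliptic PDEs, arXiv:2306.03210.

[6] A. Reusken, On maximum norm convergence of multigrid methods for elliptic boundary value problems, *SIAM J. Numer. Anal.*, **31** (1994), 378–392.

[7] Z. Li, Q. Liang, W. Wang, X. Xu, Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms, arXiv:2612.47065.

[8] M. Crouzeix, C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.*, **38** (2017), 649–655.

[9] S. Blunck, Analyticity and discrete maximal regularity on $L_p$-spaces, *J. Funct. Anal.*, **183** (2001), 211–230.

[10] H. Ehlich, K. Zeller, Schwankung von Polynomen zwischen Gitterpunkten, *Math. Z.*, **86** (1964), 41–44.

[11] P. R. Garabedian, Estimation of the relaxation factor for small mesh size, *Math. Tables Aids Comput.*, **10** (1956), 183–185.
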